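# A SHORT PROOF OF EFFICIENCY FOR THE COX PROPORTIONAL HAZARDS CURE MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* In the Cox proportional hazards (PH) cure model, the profiled baseline hazard is known only as a fixed point of the EM update. Mohammad, Hirose, Surya and Yao (2019) stated that the profile likelihood estimator is asymptotically linear and efficient, with information equal to the variance of the profile score. We give a short proof. The derivative $K$ of the EM update is a positive operator, and an explicit function $a\ge1$ satisfies $Ka\le a-1$. This inequality yields the efficient score as a geometric series, the rate of the hazard estimator and a consistent variance estimator, without Fredholm theory. The theorem holds for the profile score defined as a derivative. The closed form given for that derivative in the original paper omits a term, and we show by an example that the theorem is false if the closed form is used.

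## 1. Introduction

The Cox PH cure model of Kuk and Chen (1992) uses a logistic regression for susceptibility and a Cox regression for the event times of susceptible subjects. It is usually fitted by the EM algorithm (Peng and Dear, 2000; Sy and Taylor, 2000). Its large sample theory is due to Fang, Li and Sun (2005) and Lu (2008).

The standard proof, which Lu followed, is that of Murphy (1994, 1995). One first shows that the hazard estimator is bounded and consistent. One then establishes weak convergence and differentiability of an infinite system of likelihood equations. Finally, one inverts the joint information operator by showing that it is one-to-one and a compact perturbation of an invertible operator. Accounts of this method are given by van der Vaart (1998, Section 25.12) and Mao (2018). The profile likelihood theory of Murphy and van der Vaart (2000) still requires a least favourable direction and a no-bias condition to be supplied for each model. For transformation models, Dabrowska (2006) obtained that direction from a Fredholm equation.

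Hirose (2016) proposed to differentiate the fixed point equation directly. His theorem assumes that the derivative of the fixed point map has norm below one, which he verified for the proportional odds model under an extra moment inequality. Mohammad et al. (2019), referred to below as MHSY, expanded the profile likelihood of the cure model directly. Their Theorem 4 states that a consistent root of the profile score equation is asymptotically linear, with the normalized profile score as its efficient influence function.

That statement needs a correction. MHSY define the score as the derivative of the profiled log-likelihood, in the first line of their equation (3.18). The closed form in the second line treats the EM weights inside the hazard estimator as constants. The two expressions give the same estimator, but their variances differ in general, and the theorem is false for the closed form (Section 4). We prove it for the derivative. The proof covers both the setting of their survival score, in which the logistic coefficients are held at their true value, and joint estimation of all coefficients.

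Our contribution is the inequality $Ka\le a-1$ of Lemma 1, which we have not found in earlier work. It shows that Hirose's contraction condition always holds in this model, in a weighted supremum norm. The other ingredients are known. The function $a$ is the integrating factor $\mathcal P(0,\cdot)$ of Dabrowska (2006, equation (2.3)). The view of the EM derivative as a fraction of missing information is due to Dempster, Laird and Rubin (1977). Our consistency proof adapts Murphy (1994), and the final step uses a least favourable submodel as in Murphy and van der Vaart (2000).

Section 2 describes the model, and Section 3 gives the estimator and the theorems. Section 4 examines the closed form, and Section 5 is a short discussion. Proofs not given in the text are in the Supplementary Material at the end.

## 2. Cox PH Cure Model

Let $V=1$ for a susceptible subject and $V=0$ for a cured subject. The event time $U$ is infinite when $V=0$. Given covariates $(W,Z)$,

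$$P(V=1)=p=\frac{e^{b'W}}{1+e^{b'W}},\qquad P(U>t\mid V=1)=e^{-r\Lambda(t)},\qquad r=e^{\beta'Z}.$$

The censoring time $C$ is independent of $(U,V)$ given $(W,Z)$, and the law of $(C,W,Z)$ does not involve the parameters. We observe $n$ independent copies of $(T,\delta,W,Z)$, where $T=\min(U,C)$ and $\delta=1\{U\le C\}$.

We write $\theta=(b,\beta)$, or $\theta=\beta$ when $b$ is known. The proofs are the same in both cases. The true values are $\theta_0$ and $\Lambda_0$, where $\Lambda_0$ is continuous and $\Lambda_0(0)=0$. We assume the following throughout.

**A1:** Follow-up ends at a finite time $\tau$, so that $C\le\tau$, with $P(C=\tau)>0$ and $0<\Lambda_0(\tau)<\infty$.

**A2:** The covariates are bounded and $\theta$ lies in a compact set $\Theta$. Hence $0<r_-\le r\le r_+<\infty$ for constants $r_\pm$.

These are A1 and A2 of MHSY in the form their proofs use: time is restricted to $[0,\tau]$ in their Section S5, and the latency survival at $\tau$ is positive in their (S1.2). Their A3, the $\sqrt n$-consistency of the empirical distribution function, holds automatically.

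One observation has log-likelihood $\delta\log d\Lambda(T)+m(\theta,\Lambda(T))$, where

$$m(\theta,x)=\delta\log(pre^{-rx})+(1-\delta)\log(1-p+pe^{-rx}).$$

The E-step weight is $\gamma(\theta,x)=\{pe^{-rx}/(1-p+pe^{-rx})\}^{1-\delta}$. With a dot for differentiation in $\theta$,

$$w:=-\partial_xm=\gamma r,\qquad v:=-\partial_xw=\gamma(1-\gamma)r^2\ge0,\qquad \dot m=\begin{pmatrix}(\gamma-p)W\\(\delta-wx)Z\end{pmatrix}.$$

The first block of $\dot m$ is dropped when $b$ is known. By A2, each derivative of $m$ is bounded on bounded sets of $(\theta,x)$, uniformly in the observation. From now on, $\gamma$, $w$, $v$, $\dot m$ and their derivatives are evaluated at $(\theta_0,\Lambda_0(T))$ when no arguments are shown.

## 3. Estimation

Let $E$ and $E_n$ denote integration over one observation under the true distribution $F_0$ and the empirical distribution $F_n$, with any estimators held fixed. Put

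$$Y(t)=1\{T\ge t\},\qquad H(t)=E[\delta1\{T\le t\}],\qquad H_n(t)=E_n[\delta1\{T\le t\}].$$

Let $\mathcal B$ be the space of bounded Borel functions on $[0,\tau]$, with supremum norm $\|\cdot\|$.

### 3.1 The EM Equations

For each $\theta$, let $\hat\Lambda_\theta$ be a maximizer of $E_n[\delta\log\Lambda\{T\}+m(\theta,\Lambda(T))]$ over step functions with positive jumps $\Lambda\{t\}$ at the observed event times. A maximizer exists, because an event with jump $\lambda$ contributes at most $\log(r_+\lambda)-r_-\lambda$ and a censored subject contributes at most zero. Differentiating in the jumps gives

$$\hat\Lambda_\theta=\Psi_n(\theta,\hat\Lambda_\theta),\qquad \Psi_n(\theta,\Lambda)(t)=\int_0^t\frac{dH_n(u)}{E_n[Y(u)w(\theta,\Lambda(T))]}.\tag{3.1}$$

The map $\Psi_n$ is the EM update of the hazard. By (3.1), every function $g$ satisfies

$$E_n\Big[\delta g(T)-w(\theta,\hat\Lambda_\theta(T))\int_0^Tg\,d\hat\Lambda_\theta\Big]=0.\tag{3.2}$$

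The derivative of the profiled log-likelihood and the closed form of MHSY each differ from $\dot m(\theta,\hat\Lambda_\theta(T))$ by a term of the type averaged in (3.2). Both therefore give the estimating equation

$$E_n\,\dot m(\hat\theta,\hat\Lambda(T))=0,\qquad \hat\Lambda=\hat\Lambda_{\hat\theta}.\tag{3.3}$$

### 3.2 Score Functions

Define $\Psi$ as in (3.1), with $E$ and $H$ in place of $E_n$ and $H_n$. At the true parameters, let

$$f(t)=1\{C\ge t\}\,pre^{-r\Lambda_0(t)}.$$

Given $(C,W,Z)$, this is the density of an observed event with respect to $\Lambda_0$. Since $\gamma=E[V\mid T,\delta,W,Z]$,

$$R(t):=E[Y(t)w]=E[Y(t)Vr]=E[f(t)],\qquad dH=R\,d\Lambda_0.\tag{3.4}$$

Hence $\Psi(\theta_0,\Lambda_0)=\Lambda_0$. Also $R\ge R(\tau)>0$ by A1.

The map $\Psi$ is continuously differentiable in $\theta$ and $\Lambda\in\mathcal B$. Indeed, $w$ has locally bounded derivatives and the denominator is locally bounded away from zero. The partial derivatives at $(\theta_0,\Lambda_0)$ are

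$$D(t)=-\int_0^t\frac{E[Y(u)\dot w]}{R(u)}\,d\Lambda_0(u),\qquad Kg(t)=\int_0^t\frac{E[Y(u)\,v\,g(T)]}{R(u)}\,d\Lambda_0(u).\tag{3.5}$$

Lemma 1 (Section S1) shows that $\|K^j\|$ decreases geometrically. We may therefore define

$$A=\sum_{j\ge0}K^jD,\qquad h(t)=\frac{E[Y(t)\{vA(T)-\dot w\}]}{R(t)}.\tag{3.6}$$

The function $h$ has bounded variation. The identity $A=D+KA$ says that $A(t)=\int_0^th\,d\Lambda_0$.

For $g\in\mathcal B$, the path $d\Lambda_s=(1+sg)\,d\Lambda_0$ has score $Bg=\delta g(T)-w\int_0^Tg\,d\Lambda_0$. Put

$$\phi=\dot m+Bh=\dot m+\delta h(T)-wA(T),\qquad I^*=E[\phi\phi'].\tag{3.7}$$

**Theorem 1.** *Under A1 and A2:*

1. *Near $(\theta_0,\Lambda_0)$, the equation $\Lambda=\Psi(\theta,\Lambda)$ has a unique solution $\Lambda_\theta$. It is continuously differentiable, and $\phi$ is the profile score:*
$$\phi=\frac{\partial}{\partial\theta}\Big\{\delta\log\frac{d\Lambda_\theta}{dH}(T)+m(\theta,\Lambda_\theta(T))\Big\}\Big|_{\theta=\theta_0}.$$
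2. *The function $\phi$ is the efficient score for $\theta$.*

**Proof.** By Lemma 1, $\mathrm{Id}-K$ is invertible. The implicit function theorem gives $\Lambda_\theta$, with derivative $(\mathrm{Id}-K)^{-1}D=A$ at $\theta_0$. The derivative of
$$\log(d\Lambda_\theta/dH)(t)=-\log E[Y(t)w(\theta,\Lambda_\theta(T))]$$
at $\theta_0$ is then $h(t)$. This proves part 1.

For part 2, keep $h$ fixed. For any finite cumulative hazard $\Lambda$, continuous or not, define

$$\psi(\theta,\Lambda)=\dot m(\theta,\Lambda(T))+\delta h(T)-w(\theta,\Lambda(T))\int_0^Th\,d\Lambda .$$

Write $\eta=\theta-\theta_0$, $\Delta=\Lambda-\Lambda_0$ and $\epsilon=|\eta|+\|\Delta\|$. Integration by parts gives $\|\int_0^\cdot h\,d\Delta\|=O(\epsilon)$. Taylor's formula in $(\theta,x)$ therefore gives, uniformly in the observation as $\epsilon\to0$,

$$\psi(\theta,\Lambda)=\phi+G\eta+L\Delta+O(\epsilon^2),\tag{3.8}$$

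where

$$G=\ddot m-A(T)\dot w',\qquad L\Delta=\{vA(T)-\dot w\}\Delta(T)-w\int_0^Th\,d\Delta .$$

By Fubini's theorem and (3.6),

$$E[L\Delta]=\int_0^\tau\Big(E[Y(t)\{vA(T)-\dot w\}]-R(t)h(t)\Big)\,d\Delta(t)=0.\tag{3.9}$$

For continuous $\Lambda$, the function $\psi(\theta,\Lambda)$ is the score at $z=0$ of the submodel $z\mapsto(\theta+z,(1+z'h)\,d\Lambda)$. So it has mean zero under $(\theta,\Lambda)$, even conditionally on $(C,W,Z)$. In particular $E\phi=0$.

Apply this at $(\theta_0+s\eta,(1+sg)\,d\Lambda_0)$, where the likelihood ratio to the truth is uniformly $1+s(\eta'\dot m+Bg)+O(s^2)$. By (3.8) and (3.9), the terms of order $s$ give

$$E[G]\eta+E[\phi\,(\eta'\dot m+Bg)]=0.$$

Taking first $\eta=0$ and then $g=\eta'h$, we obtain

$$E[\phi\,Bg]=0\quad(g\in\mathcal B),\qquad E[G]=-I^*.\tag{3.10}$$

Since $E[\phi\mid C,W,Z]=0$, the function $\phi$ is also orthogonal to the scores for the law of $(C,W,Z)$. Thus $\phi$ is orthogonal to all nuisance scores and differs from $\dot m$ by a nuisance score. It is therefore the efficient score. ∎

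### 3.3 Asymptotic Normality

The remaining assumption keeps the label it has in MHSY.

**A4:** The efficient information $I^*$ is invertible.

We call $\theta_0$ *identifiable* if no other $\theta\in\Theta$ produces the law $F_0$ together with a continuous cumulative hazard $\Lambda:[0,\tau]\to[0,\infty]$.

**Theorem 2.** *Under A1 and A2, the following hold with probability one.*

1. *For every sequence $\theta_n\to\theta_0$ in $\Theta$, we have $\|\hat\Lambda_{\theta_n}-\Lambda_0\|\to0$.*
2. *If $\theta_0$ is identifiable, every sequence of maximizers of the profile likelihood over $\Theta$ converges to $\theta_0$.*

**Theorem 3.** *Under A1 and A2, if $\hat\theta\xrightarrow{P}\theta_0$, then*
$$\|\hat\Lambda-\Lambda_0\|=O_p\big(|\hat\theta-\theta_0|+n^{-1/2}\big).$$

The main result follows.

**Theorem 4.** *Under A1, A2 and A4, every consistent solution $\hat\theta$ of (3.3) satisfies*

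$$\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n(I^*)^{-1}\phi(T_i,\delta_i,W_i,Z_i)+o_p(1)\xrightarrow{D}N\{0,(I^*)^{-1}\}.$$

*Thus $\hat\theta$ has the efficient influence function and is efficient.*

Theorem 4 does not assume identifiability. If $\theta_0$ is identifiable and interior to $\Theta$, Theorem 2 shows that the maximum likelihood estimator is a consistent solution.

Define $D_n$, $K_n$, $A_n$, $h_n$ and $\phi_n$ by (3.5)–(3.7), replacing $(E,\theta_0,\Lambda_0)$ by $(E_n,\hat\theta,\hat\Lambda)$ everywhere, including in $R=E[Yw]$.

**Corollary.** *Under the conditions of Theorem 4, the series defining $A_n$ converges geometrically with probability tending to one, and $E_n[\phi_n\phi_n']\xrightarrow{P}I^*$.*

The proofs are in Sections S2–S4.

## 4. The Closed-Form Score

Suppose first that $b$ is known. In our notation, the closed form in equation (3.22) of MHSY is

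$$\phi^\circ=\dot m-B\bar Z,\qquad \bar Z(t)=\frac{E[Y(t)wZ]}{R(t)}.$$

Since $\dot w=wZ-vZ\Lambda_0(T)$, equation (3.6) reads

$$h(t)=-\bar Z(t)+\frac{E[Y(t)\,v\,\{Z\Lambda_0(T)+A(T)\}]}{R(t)}.$$

The closed form omits the last term. That term vanishes in the ordinary Cox model, where $v=0$. By (3.10),

$$I^\circ:=E[\phi^\circ\phi^{\circ\prime}]=I^*+E[(\phi^\circ-\phi)(\phi^\circ-\phi)'].\tag{4.1}$$

Section S5 shows that $I^\circ$ is invertible exactly when $I^*$ is. So for known $b$, our A4 is equivalent to the assumption as printed in MHSY. Theorem 4 gives their printed conclusion whenever $\phi^\circ=\phi$, but this equality can fail.

**Example.** Let $Z$ be uniform on $[0,1]$, and take

$$W=(1,Z)',\qquad b_0=(0,1)',\qquad\beta_0=0,\qquad\Lambda_0(t)=t,\qquad C=\tau=1,$$

with $\theta_0$ interior to $\Theta$. Identifiability and A4 hold whether or not $b$ is known (Section S5). Hence Theorem 4 applies to the maximum likelihood estimator.

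Here $\bar Z=E[pZ]/E[p]$ is constant, $B1=\delta-\gamma T$ and $\phi^\circ=(Z-\bar Z)B1$. A censored subject has weight $\gamma_1=e^{Z-1}/(1+e^{Z-1})$, and

$$E[(B1)^2\mid Z]=p\int_0^1(1-t)^2e^{-t}dt+pe^{-1}\gamma_1=p\,(1-2e^{-1}+e^{-1}\gamma_1).\tag{4.2}$$

Since $\gamma_1$ increases strictly with $Z$,

$$E[\phi^\circ B1]=e^{-1}E[p(Z-\bar Z)\gamma_1]>0.$$

So $\phi^\circ$ is not orthogonal to the nuisance scores, and $I^*<I^\circ$ by (4.1). The asymptotic variance $1/I^*$ of $\hat\beta$ strictly exceeds the printed value $1/I^\circ$. When $b$ is estimated too, the variance is $[(I^*)^{-1}]_{\beta\beta}\ge1/I^*_{\beta\beta}$, which is at least as large.

**Remark.** One might instead read MHSY as freezing the weights at their true, unknown values. The printed conclusion fails on that reading too. It corresponds to $m(\beta,x)=\delta\beta Z-\gamma e^{\beta Z}x$ with $\gamma$ fixed, for which $K=0$ and $\phi=\phi^\circ$. The hazard estimator is then explicit and consistent, and Sections S3 and S4 give the influence function $J^{-1}\phi^\circ$ with $J=-E[G]$. In the example,
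$$J=E[\gamma TZ(Z-\bar Z)]=(1-e^{-1})E[p(Z-\bar Z)^2].$$
This exceeds $I^\circ$ by (4.2), because $\gamma_1<1$.

## 5. Discussion

The main difficulty in this model is the inversion of an operator on the hazard. Positivity reduces it to an inequality for one function, and that inequality follows from the nonnegativity of a variance. No compact operator, injectivity argument or limit theorem for the hazard estimator is needed. The single expansion (3.8) then gives orthogonality, the information identity and asymptotic linearity.

The efficient information is the variance of the profile score, as MHSY asserted, provided the derivative passes through the EM weights. Standard errors based on their closed form can be too small even asymptotically. Like theirs, our analysis assumes $\Lambda_0(\tau)<\infty$, and we make no claim for an unbounded cumulative hazard.

---

# Supplementary Material

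## S1. Lemmas with Proofs

At the true parameters, put

$$S(t)=1-p+pe^{-r\Lambda_0(t)},\quad k(t)=\frac{r(1-p)}{S(t)},\quad \mu(t)=\frac{E[f(t)k(t)]}{R(t)},\quad a(t)=\exp\int_0^t\mu\,d\Lambda_0 .$$

Since $0\le k\le r_+$, we have $1\le a\le a(\tau)<\infty$.

**Lemma 1.** *Under A1 and A2, $Ka\le a-1$. Consequently $\|K^j\|\le a(\tau)\rho^j$ with $\rho=1-1/a(\tau)<1$, and $\mathrm{Id}-K$ has the bounded inverse $\sum_{j\ge0}K^j$ on $\mathcal B$.*

**Proof.** We have $v=0$ when $\delta=1$. Given $(C,W,Z)$, censoring has probability $S(C)$, and in that case $T=C$ and $v=f(C)k(C)/S(C)$. On $[0,C]$, differentiation gives $d\log(fk)=-k\,d\Lambda_0$, so
$$d(fka)=fka\,(\mu-k)\,d\Lambda_0.$$
Since $f$ vanishes beyond $C$,

$$\begin{aligned}
E[Y(t)\,v\,a(T)]&=E[1\{C\ge t\}(fka)(C)]\\
&=R(t)\mu(t)a(t)+\int_t^\tau E[fk(\mu-k)]\,a\,d\Lambda_0\\
&=R(t)\mu(t)a(t)-\int_t^\tau E[f(k-\mu)^2]\,a\,d\Lambda_0 .
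\end{aligned}$$

The last step uses $E[f(k-\mu)]=0$. The final integral is nonnegative, so
$$Ka(t)\le\int_0^t\mu a\,d\Lambda_0=a(t)-1\le\rho\,a(t).$$
The operator $K$ preserves order because $v\ge0$. Hence $|g|\le\|g\|a$ implies $|K^jg|\le\|g\|\rho^ja$. ∎

The next lemma is a textbook fact that does not involve the model.

**Lemma 2.** *Let $\xi$ be a fixed bounded function of the observation. Let $\mathcal G$ be the class of functions on $[0,\tau]$ whose supremum norm and total variation are at most a given constant. Then:*

1. *$\sup_{g\in\mathcal G}|(E_n-E)[\xi g(T)]|=O_p(n^{-1/2})$.*
2. *If random functions $g_n$ lie in $\mathcal G$ with probability tending to one and $\|g_n\|=o_p(1)$, then $(E_n-E)[\xi g_n(T)]=o_p(n^{-1/2})$.*

**Proof.** The logarithm of the number of $L_2$ brackets of size $\varepsilon$ needed to cover $\mathcal G$ is $O(1/\varepsilon)$ (van der Vaart, 1998, Example 19.11). Multiplication by $\xi$ preserves this bound. A class with a finite bracketing integral is Donsker (ibid., Theorem 19.5), which gives part 1. Part 2 is the asymptotic equicontinuity of the empirical process on a Donsker class (ibid., Lemma 19.24). ∎

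## S2. Proof of Theorem 2

Let $t_1$ be the right end of the support of $H$. Fix a realization for which $F_n\to F_0$ weakly, the empirical distribution function of $T$ converges uniformly, and no observed event time exceeds $t_1$. Almost every realization has these properties.

Let $\theta_n$ be the sequence in part 1 or part 2. Write $\Lambda_n=\hat\Lambda_{\theta_n}$ and $R_n(t)=E_n[Y(t)w(\theta_n,\Lambda_n(T))]$, so that $d\Lambda_n=dH_n/R_n$. The function $R_n$ is nonincreasing. Since events have weight one,

$$r_-E_n[\delta Y(t)]\le R_n(t)\le r_+.\tag{S2.1}$$

It suffices to prove the assertions along a further subsequence of any subsequence. By Helly's theorem, we may assume that $\theta_n\to\theta^*$ and $R_n\to R^*$ pointwise. By (S2.1), $R^*>0$ on $[0,t_1)$. Thus $\Lambda^*=\int_0^\cdot dH/R^*$ is continuous with values in $[0,\infty]$.

Put

$$\ell(\theta,Q,\Lambda)=-\delta\log Q(T)+m(\theta,\Lambda(T)),\qquad \ell^*=\ell(\theta^*,R^*,\Lambda^*),\qquad\ell_0=\ell(\theta_0,R,\Lambda_0).$$

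When $d\Lambda=dH_n/Q$, the mean $E_n\ell$ is the criterion of Section 3.1, up to a term free of the parameters.

*Passing to the limit.* By Skorokhod's representation, take observations with laws $F_n$ that converge almost surely to one with law $F_0$. Denote their first two components by $(T^{(n)},\delta^{(n)})$. Since $H$ is continuous and $R_n$ is monotone, $R_n(T^{(n)})\to R^*(T)>0$ almost surely on $\{\delta=1\}$. Fatou's lemma gives

$$\liminf_n\Lambda_n(s_n)\ge\Lambda^*(t)\quad\text{whenever }s_n\to t.\tag{S2.2}$$

The variables $\delta^{(n)}\log R_n(T^{(n)})$ are uniformly integrable, because (S2.1) gives $R_n\le r_+$ and

$$\int R_n^{-1/2}\,dH_n\le\frac1n\sum_{j=1}^n(r_-j/n)^{-1/2}\le2r_-^{-1/2}.$$

For $x\in[0,\infty]$, the function $m$ is bounded above, decreasing in $x$, and jointly continuous with values in $[-\infty,\infty)$. So (S2.2) and Fatou's lemma give

$$\limsup_nE_n\ell(\theta_n,R_n,\Lambda_n)\le E\ell^*.$$

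*Identifying the limit.* The step function $\tilde\Lambda_n=\int_0^\cdot dH_n/R$ converges uniformly to $\Lambda_0$ by (3.4). Take $\tilde\theta_n=\theta_n$ in part 1 and $\tilde\theta_n=\theta_0$ in part 2. By maximality,

$$E_n\ell(\theta_n,R_n,\Lambda_n)\ge E_n\ell(\tilde\theta_n,R,\tilde\Lambda_n)\to E\ell_0 .$$

Hence $E[\ell^*-\ell_0]\ge0$. But $e^{\ell^*-\ell_0}$ is the likelihood ratio of $(\theta^*,\Lambda^*)$ to the truth, and it has mean one. By strict concavity of the logarithm, $\ell^*=\ell_0$ almost surely. Under identifiability this gives $\theta^*=\theta_0$, which proves part 2.

In part 1 we already have $\theta^*=\theta_0$. Apply $\ell^*=\ell_0$ to the observed events of subjects with $C=\tau$. For some fixed $r>0$, this gives
$$e^{-r\Lambda^*}d\Lambda^*=e^{-r\Lambda_0}d\Lambda_0\quad\text{on }[0,\tau].$$
Integration yields $\Lambda^*=\Lambda_0$, so $R^*=R$ holds $H$-almost everywhere.

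*Uniform convergence.* For $t<t_1$, the definition of $R_n$ gives
$$R^*(t_1)\ge R^*(t)-r_+P(t\le T<t_1).$$
Let $t\uparrow t_1$ through points where $R^*=R$. We obtain $R^*(t_1)\ge R(\tau)>0$, so $1/R_n$ is eventually uniformly bounded on $[0,t_1]$. Bounded convergence now replaces Fatou's lemma in (S2.2), and $\Lambda_n(s_n)\to\Lambda_0(t)$ whenever $s_n\to t$. Since $\Lambda_0$ is continuous, this is uniform convergence. ∎

## S3. Proof of Theorem 3

Put $\eta=\hat\theta-\theta_0$, $\Delta=\hat\Lambda-\Lambda_0$ and $\epsilon=|\eta|+\|\Delta\|$. Theorem 2, applied along almost surely convergent subsequences, gives $\epsilon=o_p(1)$. In particular, the total variation of $\Delta$ is at most $2\Lambda_0(\tau)+o_p(1)$.

Let $\hat R$ and $\bar R$ be the denominators in $\Psi_n(\hat\theta,\hat\Lambda)$ and $\Psi(\hat\theta,\hat\Lambda)$. Uniformly in the observation,

$$w(\hat\theta,\hat\Lambda(T))=w+\dot w'\eta-v\Delta(T)+O_p(\epsilon^2).$$

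Apply Lemma 2(1) to the functions $1_{[t,\tau]}$ and $1_{[t,\tau]}\Delta$. It gives $\|\hat R-\bar R\|=O_p(n^{-1/2}+\epsilon^2)$ and also $\|H_n-H\|=O_p(n^{-1/2})$.

Both denominators are monotone and converge uniformly in probability to $R\ge R(\tau)>0$. Integrating the first term below by parts, we obtain, in supremum norm,

$$\hat\Lambda-\Psi(\hat\theta,\hat\Lambda)=\int_0^\cdot\frac{d(H_n-H)}{\hat R}+\int_0^\cdot\Big(\frac1{\hat R}-\frac1{\bar R}\Big)dH=O_p(n^{-1/2}+\epsilon^2).$$

By (3.5), $\Psi(\hat\theta,\hat\Lambda)=\Lambda_0+D'\eta+K\Delta+o_p(\epsilon)$. Therefore

$$\|(\mathrm{Id}-K)\Delta\|=O_p(|\eta|+n^{-1/2})+o_p(\|\Delta\|).$$

By Lemma 1 the same bound holds for $\|\Delta\|$. The last term can then be absorbed into the left side. ∎

## S4. Proofs of Theorem 4 and the Corollary

**Proof of Theorem 4.** Keep the notation of Section S3. Equations (3.2) and (3.3) give $E_n\psi(\hat\theta,\hat\Lambda)=0$. By (3.8) and (3.9),

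$$0=E_n\phi+E_n[G]\,\eta+(E_n-E)[L\Delta]+O_p(\epsilon^2).$$

By the law of large numbers and (3.10), $E_n[G]=-I^*+o_p(1)$. The functions $\Delta$ and $\int_0^\cdot h\,d\Delta$ are uniformly $o_p(1)$, and their variations are bounded by a constant with probability tending to one. So the third term is $o_p(n^{-1/2})$ by Lemma 2(2). By Theorem 3, $\epsilon^2=o_p(|\eta|+n^{-1/2})$. Hence

$$I^*\eta=E_n\phi+o_p(|\eta|+n^{-1/2}).$$

Since $\phi$ is bounded with mean zero, $\sqrt nE_n\phi\xrightarrow{D}N(0,I^*)$. By A4, we get first $\eta=O_p(n^{-1/2})$ and then

$$\sqrt n\,\eta=(I^*)^{-1}\sqrt nE_n\phi+o_p(1).$$

By Theorem 1, $(I^*)^{-1}\phi$ is the efficient influence function. ∎

**Proof of the Corollary.** Fix $g\in\mathcal B$. By consistency and Lemma 2(1), the integrands defining $D_n$ and $K_ng$ converge uniformly in probability to those in (3.5). The limits have bounded variation and $\|\Delta\|=o_p(1)$. Hence $\|D_n-D\|$ and $\|K_ng-Kg\|$ are $o_p(1)$.

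Taking $g=a$ shows that $K_na\le a-\frac12$ with probability tending to one. Since $K_n$ preserves order, the argument of Lemma 1 then gives
$$\|K_n^j\|\le a(\tau)\Big(1-\frac1{2a(\tau)}\Big)^j.$$
It follows that, in supremum norm,

$$A_n-A=(\mathrm{Id}-K_n)^{-1}\{(K_n-K)A+D_n-D\}=o_p(1).$$

By (3.6) and (3.7), $h_n\to h$ and $\phi_n\to\phi$ uniformly in probability. The law of large numbers completes the proof. ∎

## S5. Verifications for Section 4

**Equivalence of the two forms of A4 when $b$ is known.** By (4.1), invertibility of $I^*$ implies that of $I^\circ$.

Conversely, suppose that $c'\phi=0$ almost surely, and put $y(t)=c'\{Z+h(t)\}$. On $\{\delta=1\}$ we have $c'\phi=y(T)-r\int_0^Ty\,d\Lambda_0$. The density $f$ is positive on $[0,C]$. So for almost every $(C,W,Z)$,

$$y(t)=r\int_0^ty\,d\Lambda_0\quad\text{for }\Lambda_0\text{-almost every }t\le C.$$

Gronwall's inequality gives $y=0$ at these times. Averaging over the risk set gives $c'\bar Z=-c'h$ almost everywhere with respect to $\Lambda_0$. Thus $c'\phi^\circ=c'\phi=0$, and invertibility of $I^\circ$ forces $c=0$.

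**Conditions in the example.** It suffices to treat unknown $b=(b_1,b_2)'$.

For A4, suppose that $c'\phi=0$ almost surely. Restricting to $\delta=1$ shows that

$$\frac{c_1+c_2z}{1+e^z}+c_3z(1-t)$$

is almost everywhere on $[0,1]^2$ a function of $t$ alone. Hence $c_3=0$ and $c_1+c_2z$ is a multiple of $1+e^z$. This forces $c=0$.

For identifiability, suppose that $(b,\beta,\Lambda)$ produces $F_0$. Then, for all $z,t\in[0,1]$,

$$\frac{1-\exp\{-e^{\beta z}\Lambda(t)\}}{1+e^{-b_1-b_2z}}=\frac{1-e^{-t}}{1+e^{-z}}.$$

Divide the equation at $z=1$ by the one at $z=0$. With $y=e^{-\Lambda(t)}$, the ratio $(1-y^{e^\beta})/(1-y)$ is constant on an interval of values of $y$, so $\beta=0$. It follows that $1+e^{-b_1-b_2z}$ is a multiple of $1+e^{-z}$. Linear independence of exponentials gives $b=(0,1)'$. ∎
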